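# Selecting sets of tasks without a union bound: bandit algorithms for symmetric and polyhedral criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

*Objective.* A brain–computer interface with several commands is built from several of the $K$ motor tasks that a user can perform. We ask how many more calibration trials per task are needed to select a nearly best design than to evaluate one design fixed in advance. *Approach.* Trials are independent and are requested adaptively. The designs form an arbitrary finite family. The value of each is an arbitrary known function of the task distributions, Lipschitz for a normalized monotone seminorm of the estimation errors. One design can be evaluated to accuracy $\varepsilon$ with confidence $1-\delta$ from $O((d+\Gamma^2+\log(1/\delta))/\varepsilon^2)$ trials per task. Here $d$ measures the complexity of the classifiers and $\Gamma\ge1$ bounds the Gaussian means of the seminorms. *Main results.* If the seminorms are symmetric or are weighted means, selection needs only this order of trials per task on average. This gives the optimal order for pairs and triplets of tasks with linear classifiers. If each seminorm is a maximum of $M$ weighted means, selection costs at most a further factor $O(\log\log K\cdot\log\log(KM))$. *Significance.* Uniform sampling pays a term $\log K$, previously known to be avoidable for particular objectives. For these two kinds of seminorm, we remove it or replace it by doubly logarithmic factors, with no other assumption on the objective.

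## 1. Introduction

A brain–computer interface (BCI) based on motor imagery has to be calibrated for each user, because the imagined movements that are easy to detect differ between people. Fruitet, Carpentier, Munos and Clerc [1] treated the choice of one movement as a bandit problem, in which the reward of a task is its best classification rate against the idle state. They left open the selection of a pair or a triplet of tasks that are both easy to detect and easy to tell apart.

Pairs and triplets are the simplest *designs*. A larger interface may assign a whole sequence of tasks to each command and be judged by its weakest command. The value of a design is then a nonlinear function of many task distributions, and there can be exponentially many designs.

Evaluating one design is cheap, because a few badly estimated tasks seldom matter to it. Selection is harder, because the design that looks best tends to be built from the tasks whose estimates are most flattering. The *uniform strategy* guards against this by estimating every task accurately. This union bound costs order $\varepsilon^{-2}\log K$ trials per task, which no non-adaptive method can avoid even when one task is to be chosen [2]. Can adaptive sampling bring the cost of selection down to that of evaluation?

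Positive answers are known for particular objectives. These include the best arm [3], the best $m$ arms [4, 5] and the best basis of a matroid [6]. For the mean reward over any family of $m$-subsets, a bound in expectation follows from the minimax regret of semi-bandits [7]. The closest nonlinear result is due to Kenyon and King [8]: a disjunctive normal form of width $m$ in $K$ bits can be evaluated with $O(K\log(m/\delta))$ noisy queries. Bandit algorithms for broader nonlinear rewards [9, 10] have gap-dependent bounds that retain a logarithm of the number of arms.

We give two algorithms that assume only a bound on how estimation errors affect each design. The first is short and handles symmetric bounds at constant overhead, which settles the problem of pairs and triplets. The second is our main result. It handles any bound that is a maximum of $M$ weighted means, with overhead $O(\log\log K\cdot\log\log(KM))$.

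Section 2 sets out the model and the algorithms. The theorems are stated in section 3, and their limits are discussed in section 4. The appendix contains the proofs.

## 2. Material and methods

### 2.1. Evaluation of performances

A trial of task $i\in\{1,\dots,K\}$ returns an independent sample from an unknown law $P_i$. The idle state counts as one more task. Fix a class $\mathcal F$ of functions with values in $[0,1]$, subject to the usual measurability conditions, and put
$$\rho(P,Q)=\sup_{f\in\mathcal F}|Pf-Qf|.$$
If $\mathcal F$ consists of the indicators of half-spaces in $\mathbb R^p$, then $\frac12+\frac12\rho(P_i,P_j)$ is the best balanced classification rate of a linear classifier between tasks $i$ and $j$.

Let $d\ge1$ be such that the empirical law $\hat P_n$ of $n$ trials always satisfies $\mathbf E\rho(\hat P_n,P)\le\sqrt{d/n}$. A constant multiple of the VC-dimension will do [11], and $d=1$ for ordinary bandits with rewards in $[0,1]$. The bounded differences inequality gives
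$$\mathbf P\big(\rho(\hat P_n,P)\ge\sqrt{d/n}+t\big)\le e^{-2nt^2}.\tag{1}$$

### 2.2. Modeling the problem

From now on $P=(P_1,\dots,P_K)$, and $\rho(P,Q)$ denotes the vector $(\rho(P_i,Q_i))_i$. There is a finite family of designs. Each design $c$ has a known value function $V_c$ and a known seminorm $\|\cdot\|_c$ on $\mathbb R^K$ such that, for all $P$ and $Q$,
$$|V_c(P)-V_c(Q)|\le\|\rho(P,Q)\|_c.\tag{2}$$
The seminorm is monotone, meaning that $\|x\|_c\le\|x'\|_c$ whenever $|x_i|\le|x'_i|$ for all $i$. It is normalized by $\|(1,\dots,1)\|_c\le1$. We assume no convexity or monotonicity of $V_c$.

Let $c^*$ maximize $V_c(P)$, and let $V^*$ be its value. A design is *$\varepsilon$-optimal* if $V_c(P)\ge V^*-\varepsilon$. Throughout, $\varepsilon,\delta\in(0,\frac12]$, logarithms are natural and implied constants are absolute.

For a standard Gaussian vector $g$, define
$$\Gamma=\max\{1,\ \max_c\mathbf E\|g\|_c\}.$$
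The maximum lies outside the expectation, so $\Gamma$ takes no account of how many designs there are. Suppose that $c$ is fixed and $\hat P$ uses $n$ trials per task. Then, with probability at least $1-\delta$ (appendix A.1),
$$\|\rho(\hat P,P)\|_c\le\big(\sqrt d+\Gamma+\sqrt{\log(1/\delta)}\big)/\sqrt n.\tag{3}$$
Evaluating one design therefore takes $O(n_{\rm eval})$ trials per task, where
$$n_{\rm eval}=\frac{d+\Gamma^2+\log(1/\delta)}{\varepsilon^2}.$$

We study two kinds of criterion.

**Symmetric criteria.** Each $\|\cdot\|_c$ depends on a nonempty set $S_c$ of coordinates. It is either invariant under permutations of $S_c$, or equal to $\sum_iw_{c,i}|x_i|$ for a probability vector $w_c$ on $S_c$. In the first case, let $w_c$ be uniform on $S_c$.

For example, let a design be a set $S$ of $m$ tasks, let $0$ denote the idle state, and put
$$V_S(P)=\min_{i\ne j\in S\cup\{0\}}\big(\tfrac12+\tfrac12\rho(P_i,P_j)\big).\tag{4}$$
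This is the worst of the detection and discrimination rates, and it formalizes the goal proposed in [1]. Condition (2) holds for the maximum norm on $S\cup\{0\}$, and $\Gamma^2=O(\log(m+1))$.

**Polyhedral criteria.** Here
$$\|x\|_c=\max_{w\in\mathcal W_c}\sum_iw_i|x_i|,$$
where $\mathcal W_c$ consists of at most $M$ nonnegative vectors, each with sum at most one.

For example, let a design code each of $M$ commands by a word of $s$ distinct tasks, under any constraints. Let its value be the smallest mean detection rate of a word. Then $\Gamma\le1+\sqrt{2\log M/s}$. For $s\ge\log M$ this is bounded, even if the design involves all $K$ tasks.

### 2.3. The *Count-classif* algorithm

The first algorithm, for symmetric criteria, repeatedly computes the design that looks best (table 1). It records how heavily these designs have relied on each task. The number of trials of a task grows with the logarithm of that record.

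**Table 1.** Pseudo-code of *Count-classif*.

> **Parameter:** batch size $n$. Set all counters $W_i=0$.
>
> **For** $t=1,\dots,K$:
> 1. Let $\hat P_i$ be the empirical law of the first $(1+\lfloor\log_2(1+W_i)\rfloor)n$ trials of task $i$.
> 2. Let $c_t$ maximize $V_c(\hat P)$.
> 3. Add $w_{c_t,i}$ to $W_i$ for every $i$.
>
> **Return** $c_t$ for a uniformly random $t$.

### 2.4. The *Cascade-classif* algorithm

One weight vector per design does not describe a polyhedral criterion well. A design may be overrated because of a single word, and that word may be anywhere. A validation batch from all tasks would locate it, but we can afford few such batches. If one batch is reused, later designs come to exploit the errors that it missed. This is the problem of holdout reuse [12].

We use a cascade of validation batches. The batches only help to find errors. Independent randomness determines which error is corrected, except on rare occasions.

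Set
$$\eta=\varepsilon/30,\quad J=\lceil\log K\rceil,\quad k=\lceil J^2\log(2M)\rceil,\quad\lambda=\Gamma^2+\log(2k/\delta).$$
If $\lambda\ge(\log K)/1000$, use the uniform strategy. Otherwise, let $L$ be the least integer with $\lambda2^L\ge(\log K)/5$, and set
$$n=\lceil64(d+40\lambda)/\eta^2\rceil,\quad\bar n=\lceil64(d+\log K)/\eta^2\rceil,\quad\tau=3\log K.$$

Each task has $L+1$ independent batches of $n$ trials, with empirical laws $\hat P_i,\hat P_i^1,\dots,\hat P_i^L$. It also has an independent long batch of $\bar n$ trials, with empirical law $\bar P_i$. The long batch is recorded only if the task is *audited*. An audit reveals the error size
$$y_i=\lfloor\rho(\hat P_i,\bar P_i)/\eta\rfloor.$$
The tasks *flagged* at level $\ell$ form the set
$$F_\ell=\{i:\rho(\hat P_i,\hat P_i^\ell)\ge\eta/2\}.$$

A *pattern* is a vector $u\in\{0,\dots,J\}^K$ with at most $k$ nonzero entries. We write $|u|^2=\sum_iu_i^2$ and compare vectors coordinatewise. A *restriction* of a pattern is obtained by setting some entries to zero. Lemma 2 below gives each design a random pattern $B_c$, whose law does not depend on the data. Put
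$$\mu_c(u)=e^{\lambda|u|^2}\,\mathbf P(u\text{ is a restriction of }B_c).$$

The algorithm keeps a set $Z$ of corrected tasks. A pattern $u$ that vanishes on $Z$ is called

- *true* if $u\le y$;
- *$\ell$-plausible* if $u_i\le y_i$ for all $i\in F_\ell$ and $\sum_{i\notin F_\ell}u_i^2\le2^\ell$.

**Table 2.** Pseudo-code of *Cascade-classif*.

> Record the short batches, audit all flagged tasks, and set $Z=\emptyset$.
>
> **Repeat** the following step:
> 1. Put $\tilde P_i=\bar P_i$ for $i\in Z$ and $\tilde P_i=\hat P_i$ otherwise. Let $c$ maximize $V_c(\tilde P)$, with ties broken by a fixed rule.
> 2. Generate a fresh Poisson process on $[0,\tau]$ in which each nonzero pattern $u$ arrives at rate $\mu_c(u)$.
> 3. For $\ell=1,\dots,L$, scan the $\ell$-plausible arrivals in time order and audit their supports. As soon as one is true, add its support to $Z$ and begin the next step.
> 4. If no level finds a true arrival, **return** $c$.
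>
> Abort if more than $K/\log K$ tasks would be audited.

An audited task keeps its inaccurate estimate until it enters $Z$. Withholding these known corrections is what protects the validation batches.

## 3. Results

### 3.1. Performance of *Count-classif*

**Theorem 1.** *For every symmetric criterion, Count-classif with a suitable $n=O(n_{\rm eval})$ uses at most $2Kn$ trials. It returns an $\varepsilon$-optimal design with probability at least $1-\delta$.*

Running it in phases, as in exponential-gap elimination [13], also saves time on unpromising tasks. Let $\Delta_i$ be the gap $V^*-\max\{V_c(P):i\in S_c\}$, clipped to $[\varepsilon,1]$.

**Theorem 2.** *For every symmetric criterion there is an algorithm that, with probability at least $1-\delta$, returns an $\varepsilon$-optimal design after*
$$O\Big(\sum_{i=1}^K\frac{d+\Gamma^2+\log(1/\delta)+\log\log(3/\Delta_i)}{\Delta_i^2}\Big)$$
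*trials.*

### 3.2. Performance of *Cascade-classif*

**Theorem 3.** *Let $K\ge16$. For every polyhedral criterion with at most $M$ weight vectors per design, Cascade-classif returns an $\varepsilon$-optimal design with probability at least $1-\delta$. It uses*
$$O\Big(\frac{K\log\log K}{\varepsilon^2}\big(d+\Gamma^2+\log(1/\delta)+\log\log(KM)\big)\Big)$$
*trials.*

Consider the coding example with $M\le K^{O(1)}$, $s\ge\log M$, and fixed $d$ and $\delta$. The cost is $O((\log\log K)^2/\varepsilon^2)$ trials per task, whatever the family of admissible codes. The union bound gives $O(\log K/\varepsilon^2)$. A bound logarithmic in the number of tasks per design, as in [8], is no better than the union bound once designs involve $K^{\Omega(1)}$ tasks.

### 3.3. Lower bounds

**Theorem 4.** *Consider criterion (4) with $m\in\{1,2,3\}$, half-spaces in $\mathbb R^p$, and $K\ge32$ tasks besides the idle state. Let $\varepsilon\le1/20$ and $\delta\le1/10$. The smallest budget that guarantees an $\varepsilon$-optimal set with probability $1-\delta$ for all laws is*
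$$\Theta\big(K(p+\log(1/\delta))/\varepsilon^2\big).$$

Thus the terms $d$ and $\log(1/\delta)$ in theorems 1 and 3 are necessary in general. So is $\Gamma^2$. Indeed, maximizing the smallest mean among $m$ of $K\ge2m$ Bernoulli arms takes $\Omega(K\varepsilon^{-2}\log(m/\delta))$ trials for large $m$ and small $\varepsilon,\delta$ [14]. That criterion is both symmetric and polyhedral, and it has $\Gamma^2\asymp\log m$.

## 4. Discussion and perspectives

For linear classifiers and criterion (4), a pair or a triplet can be selected with the same order of budget as a single task. For symmetric and polyhedral criteria, our bounds depend on the seminorms taken one at a time, and never on the size or structure of the family of designs.

Two questions remain open. We do not know whether the doubly logarithmic factors in theorem 3 are necessary. We have also not obtained a comparable result for all monotone seminorms. Approximating such a seminorm may require $M$ exponential in $K$, and theorem 3 then gives no gain.

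These results concern orders of magnitude. At the sizes used in [1], the term $\log K$ is smaller than $d$, and our constants are too large to promise a shorter session. We assume independent, stationary trials and a fixed class $\mathcal F$, which must include any features that are to be tuned. We count trials only: maximizing over designs and computing the law of $B_c$ may be expensive.

## Appendix. Proofs

### A.1. Evaluating one design

Put $x_i=(\sqrt n\,\rho(\hat P_i,P_i)-\sqrt d)_+$. These variables are independent, and $\mathbf P(x_i>t)\le e^{-2t^2}$ by (1). This is the tail of $\frac12(g_i^2+g_i'^2)^{1/2}$, where $g'$ is an independent copy of $g$. Hence $\|x\|_c$ is stochastically dominated by $\frac12(\|g\|_c+\|g'\|_c)$.

Since $\|\cdot\|_c\le\|\cdot\|_\infty$, this function of $(g,g')$ is $2^{-1/2}$-Lipschitz. By Gaussian concentration [11], it exceeds $\Gamma+t$ with probability at most $e^{-t^2}$. This proves (3).

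### A.2. Theoretical performances of *Count-classif*

For a symmetric criterion there is an absolute constant $C_0$ such that
$$\|x\|_c\le C_0\Gamma+\Big(\log\sum_iw_{c,i}e^{x_i^2}\Big)^{1/2}\quad\text{for all }x\ge0.\tag{A.1}$$
For a weighted mean, this follows from Jensen's inequality.

In the permutation-invariant case, let $m=|S_c|$ and let $a$ be the logarithm in (A.1). The $j$th largest coordinate of $x$ on $S_c$ is at most $\sqrt a+\sqrt{\log(m/j)}$. Let $g_j^*$ be the $j$th largest of the $|g_i|$, $i\in S_c$. For $j\le m/4$, choose $t_j$ with $\mathbf P(|g_1|\ge t_j)=2j/m$. Then $t_j=\Omega(\sqrt{\log(m/j)})$. A binomial variable with mean $2j$ has median $2j$, so $\mathbf Eg_j^*\ge t_j/2$. It follows that $\sqrt{\log(m/j)}=O(1+\mathbf Eg_j^*)$ for all $j$. Convexity and symmetry give $\|\mathbf Eg^*\|_c\le\Gamma$, which proves (A.1).

Take
$$n=\big\lceil4\big(\sqrt d+C_0\Gamma+\sqrt{\log(10/\delta)}\big)^2/\varepsilon^2\big\rceil.$$
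Call round $t$ *bad* if its estimates satisfy $\|\rho(\hat P,P)\|_{c_t}>\varepsilon/2$.

**Lemma 1.** *Run at most $K$ rounds of table 1, with the designs $c_t$ chosen by any rule. Then:*

1. *At most $2Kn$ trials are used.*
2. *The expected number of bad rounds is at most $\delta K/2$.*
3. *With probability at least $1-\delta/2$, $\|\rho(\hat P,P)\|_{c^*}\le\varepsilon/2$ for all values of the counters.*

*Proof.* Since $\sum_iW_i\le K$, concavity gives $\sum_i\log_2(1+W_i)\le K$. This proves part 1.

Let $e_{i,\ell}$ be the error in $\rho$ after $(\ell+1)n$ trials of task $i$, and put $x_{i,\ell}=(\sqrt n\,e_{i,\ell}-\sqrt d)_+$. By (1), $\mathbf P(x_{i,\ell}>t)\le e^{-2(\ell+1)t^2}$. Set $Y_{i,\ell}=e^{x_{i,\ell}^2}\mathbf 1\{x_{i,\ell}>1\}$. Then $e^{x_{i,\ell}^2}\le e+Y_{i,\ell}$, and
$$\mathbf EY_{i,\ell}\le e\cdot e^{-2(\ell+1)}+\int_e^\infty s^{-2(\ell+1)}\,ds\le2e^{-2\ell-1}.$$

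Let $\ell_i(t)=\lfloor\log_2(1+W_i)\rfloor$ at the start of round $t$. The rounds with $\ell_i(t)=\ell$ add at most $2^\ell+1$ to $W_i$ in total, whatever the data. Therefore
$$\mathbf E\sum_t\sum_iw_{c_t,i}\,e^{x_{i,\ell_i(t)}^2}\le eK+K\sum_{\ell\ge0}2(2^\ell+1)e^{-2\ell-1}<5K.$$
By (A.1), the inner sum exceeds $10/\delta$ in a bad round. This proves part 2. Similarly, $\mathbf E\sum_iw_{c^*,i}\sup_\ell e^{x_{i,\ell}^2}<5$, and Markov's inequality gives part 3. ∎

*Proof of theorem 1.* With probability at least $1-\delta$, the chosen round is not bad and the event in part 3 holds. Then
$$V_{c_t}(P)+\varepsilon/2\ge V_{c_t}(\hat P)\ge V_{c^*}(\hat P)\ge V^*-\varepsilon/2.\tag{A.2}$$
So $c_t$ is $\varepsilon$-optimal. ∎

*Proof of theorem 2.* Use phases $r=1,\dots,\lceil\log_2(1/\varepsilon)\rceil$, with parameters $\varepsilon_r=2^{-r}$ and $\delta_r=\delta/(12r^2)$. Phase $r$ has a set $A_r$ of active tasks, initially all of them, and considers only designs with $S_c\subseteq A_r$.

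First run *Count-classif* on $A_r$, and let $v$ be the estimated value of its output in the chosen round. If $c^*$ is active, (A.2) gives $|v-V^*|\le\varepsilon_r/2$. In the last phase, return this output.

In the other phases, restart with fresh trials and zero counters. While some design with $V_c(\hat P)\ge v-\varepsilon_r$ contains an unmarked task, mark one such task, add $w_c$ to the counters and update $\hat P$. This lasts at most $|A_r|$ rounds. Let $A_{r+1}$ be the set of marked tasks.

By part 3 of lemma 1, all tasks of $c^*$ are marked. A task with $\Delta_i>2\varepsilon_r$ can be marked only in a bad round. By part 2 and Markov's inequality, there are at most $|A_r|/8$ bad rounds, except with probability $4\delta_r$. The total failure probability is at most $\sum_r5.5\,\delta_r<\delta$. Outside this event,
$$|A_{r+1}|\le\#\{i:\Delta_i\le2\varepsilon_r\}+|A_r|/8.$$

Phase $r$ costs $O(|A_r|b_r)$ trials, where $b_r=4^r(d+\Gamma^2+\log(1/\delta)+\log(1+r))$. Since $b_{r+1}\le5b_r$, summation gives
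$$\tfrac38\sum_r|A_r|b_r\le Kb_1+5\sum_i\ \sum_{r:\,2\varepsilon_r\ge\Delta_i}b_r.$$
Each inner sum is at most a constant times its last term, which gives the stated bound. ∎

### A.3. Large errors contain small patterns

The next lemma combines Maurey's sampling argument [15] with the duality between fractional covers and spread measures [16, 17]. We can afford to lose a factor $k$ in $e^\lambda$, so a second moment computation suffices.

**Lemma 2.** *For each design of a polyhedral criterion there is a random nonzero pattern $B_c$ such that every $z\in\{0,\dots,J\}^K$ with $\|z\|_c\ge25$ satisfies*
$$\mathbf E\big[e^{\lambda|B_c|^2}\mathbf 1\{B_c\le z\}\big]\ge1.$$
*In particular, $\sum_{0\ne u\le z}\mu_c(u)\ge1$ for every such $z$.*

*Proof.* We may assume that such vectors $z$ exist. If the claim fails, the minimax theorem for finite games gives a law $\nu$ on them with
$$\nu(z\ge u)\le e^{-\lambda|u|^2}\quad\text{for every pattern }u.\tag{A.3}$$
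Let $\xi\in\{0,\dots,J\}^K$ have independent coordinates with $\mathbf P(\xi_i\ge j)=e^{-\Gamma^2j^2}$ for $0\le j\le J$. Each $\xi_i$ is stochastically dominated by $(g_i^2+g_i'^2)^{1/2}/(\sqrt2\,\Gamma)$. Hence $\mathbf E\|\xi\|_c\le\sqrt2$.

Replace each $w\in\mathcal W_c$ by the empirical measure of $k$ independent draws from it, sending any missing mass to a dummy index that is then discarded. Call the resulting seminorm $\|\cdot\|'$. For fixed $v\in[0,J]^K$, Hoeffding's maximal inequality gives
$$\mathbf E\big|\|v\|'-\|v\|_c\big|\le J\sqrt{\log(2M)/(2k)}\le2^{-1/2}.$$
We can therefore fix the draws so that
$$\mathbf E_\xi\|\xi\|'+\mathbf E_\nu\big|\|z\|'-\|z\|_c\big|<3.\tag{A.4}$$

By Markov's inequality, $\nu(\|z\|'\ge19)\ge\frac12$. Draw $z$ from $\nu$ conditioned on this event. Let $b$ agree with $z$ on the support of a sampled weight vector attaining $\|z\|'$, and vanish elsewhere. Then $b$ is a pattern and $\|b\|'\ge19$. By (A.3), $\mathbf P(b\ge u)\le2e^{-\lambda|u|^2}$ for every pattern $u$.

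Put $X=\mathbf E_b[e^{\Gamma^2|b|^2}\mathbf 1\{\xi\ge b\}]$, so that $\mathbf EX=1$. Let $b'$ be an independent copy of $b$, and let $\wedge$ denote the coordinatewise minimum. Since $\lambda-\Gamma^2\ge\log(2k)$,
$$\mathbf EX^2=\mathbf Ee^{\Gamma^2|b\wedge b'|^2}\le\max_b\sum_{u\le b}2e^{-(\lambda-\Gamma^2)|u|^2}\le2\Big(\sum_{j\ge0}(2k)^{-j^2}\Big)^k\le2e.$$
Thus $\mathbf P(X>0)\ge1/(2e)$. If $X>0$, then $\|\xi\|'\ge19$. So $\mathbf E\|\xi\|'\ge19/(2e)>3$, contradicting (A.4). ∎

### A.4. Theoretical performances of *Cascade-classif*

Note that $\lambda=O(\Gamma^2+\log(1/\delta)+\log\log(KM))$. Suppose first that $\lambda\ge(\log K)/1000$. By (1) and a union bound, $O((d+\log(K/\delta))/\varepsilon^2)$ trials per task make all errors at most $\varepsilon/2$. This is within the bound of theorem 3.

Assume henceforth that $\lambda<(\log K)/1000$, and put $A=40\lambda$. Then $\lambda2^L<0.4\log K$ and $L\le\log_2\log K$.

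We regard all batches as drawn in advance, and analyze the algorithm without its abort rule. By (1), a short batch has error at least $j\eta/4$ with probability at most $e^{-Aj^2}$, for every $j\ge1$. A long batch has error at least $\eta/4$ with probability at most $K^{-2}$. Let $\Omega$ be the event that all long batches have error below $\eta/4$. Then $\mathbf P(\Omega^c)\le1/K$.

On $\Omega$, the inequality $y_i\ge j\ge1$ forces $\rho(\hat P_i,P_i)\ge j\eta/4$. Also, a task is flagged only if one of two short batches has error at least $\eta/4$. Hence
$$\mathbf P(\Omega,\ y_i\ge j)\le e^{-Aj^2},\qquad\mathbf E|F_\ell|\le2Ke^{-A}.\tag{A.5}$$
On $\Omega$, if $y_i\ge1$ and $i\notin F_\ell$, then $\rho(\hat P_i^\ell,P_i)\ge(y_i-\frac34)\eta\ge y_i\eta/4$. Given $(\hat P,\bar P)$, the flags are independent over $i$ and $\ell$. On $\Omega$ they therefore satisfy
$$\mathbf P(i\notin F_\ell\mid\hat P,\bar P)\le e^{-Ay_i^2}.\tag{A.6}$$

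Let $X_0=\#\{i:y_i\ge1\}$. Every step but the last adds such a task to $Z$. There are therefore at most $X_0+1\le K+1$ steps.

**Lemma 3 (scans are short).** *With probability at least $1-1/K$, every scan at every level $\ell$ examines at most $6\tau e^{2\lambda2^\ell}$ arrivals.*

*Proof.* Fix a step and a level, and condition on all batches and all earlier steps. Put $h=2^\ell$ and $R=e^{2\lambda h}$. Let $\beta$ be the total rate of plausible nonzero patterns, and let $\alpha$ be the total rate of those that are also true.

The restriction $u_0$ of a plausible pattern $u$ to $F_\ell$ is true and plausible, though possibly zero. Moreover, $|u|^2\le|u_0|^2+h$, and $u$ has at most $h$ further nonzero entries. If $u$ is a restriction of $B_c$, so is $u_0$. Given $B_c$ and $u_0$, there are at most $(k+1)^h$ choices for $u$.

The plausible patterns with a given $u_0$ therefore have total rate at most $(k+1)^he^{\lambda h}\mu_c(u_0)\le R\mu_c(u_0)$. Since $\mu_c(0)=1$, we get
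$$\beta\le R(1+\alpha).$$

If $\alpha\ge1$, each plausible arrival is independently true with probability at least $1/(2R)$. If $\alpha<1$, the number of plausible arrivals is Poisson with mean at most $2R\tau$. In both cases, the scan exceeds $6R\tau$ arrivals with probability at most $e^{-\tau}=K^{-3}$. A union bound over steps and levels completes the proof. ∎

Say that level $\ell$ *misses* in a step if it is reached and finds nothing, although the Poisson process contains a true arrival. Let $X_\ell$ be its number of misses.

The next lemma is the heart of the argument. The successive designs can gradually expose errors that batch $\ell$ overlooked. However, a pattern that uses an exposed error to expose others is more likely to get that error corrected.

**Lemma 4 (misses are rare).** *For $0\le\ell\le L$, $\ \mathbf E[X_\ell\mathbf 1_\Omega]\le4Ke^{-10\lambda2^\ell}$.*

*Proof.* The case $\ell=0$ follows from (A.5). Fix $\ell\ge1$ and put $h=2^\ell$. Condition on $(\hat P,\bar P)$ in $\Omega$, on the flags of all other levels, and on a table of Poisson processes, one for each step and design.

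When level $\ell$ is reached, it accepts the first true arrival with $\sum_{i\notin F_\ell}u_i^2\le h$, if there is one. This is the only way in which $F_\ell$ affects the sequence of sets $Z$. We may therefore generate that sequence while revealing the indicators $\mathbf 1\{i\in F_\ell\}$ only as they are needed.

Let $U$ be the set of tasks outside $Z$ that have been revealed to be unflagged, and define
$$\Phi=\sum_{i\in U}y_i^2.$$
Initially $\Phi=0$. When level $\ell$ is reached, go through the true arrivals in order. Skip $u$ if $\sum_{i\in U}u_i^2>h$, since it cannot be plausible. Otherwise *test* it by revealing the remaining indicators on its support. If it is plausible, accept it and move its support into $Z$. If not, reject it and continue.

Each rejection reveals a new task, and each acceptance enlarges $Z$. There are thus at most $2K$ tests. Every task in $U$ belongs to the support of a true pattern, so it has $y_i\ge1$.

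In a test, let $Y$ be the sum of $y_i^2$ over the tasks newly revealed to be unflagged. By (A.6), conditionally on the past,
$$\mathbf P(Y>0)\le\mathbf EY\le ke^{-A}\le\tfrac12,\qquad\mathbf Ee^{AY/2}\le(1+e^{-A/2})^k\le2.$$
A rejection increases $\Phi$ by $Y$. An acceptance does not increase $\Phi$, and $Y=0$ guarantees acceptance. There are two cases.

- If the support of $u$ meets $U$, acceptance lowers $\Phi$ by at least one. The expected change in $\Phi$ is at most $\mathbf EY-\mathbf P(Y=0)\le0$.
- If the support avoids $U$, rejection requires $Y>h$. Since $Y\le e^{AY/4}$, the expected change is at most
$$\mathbf E[Y\mathbf 1\{Y>h\}]\le e^{-Ah/4}\,\mathbf Ee^{AY/2}\le2e^{-Ah/4}.$$

Let $D$ be the net change in $\Phi$ over all tests. Then $\mathbf ED\le4Ke^{-Ah/4}$. Outside the tests, $\Phi$ can only decrease. So $D$ equals the final value of $\Phi$ plus the sum of these decreases.

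After a miss, every true arrival of that step has been skipped or rejected, so its support meets $U$. If a higher level accepts one of them, $\Phi$ decreases by at least one outside the tests. Otherwise the algorithm stops with $\Phi\ge1$. Hence $X_\ell\le D$, and the lemma follows from $A/4=10\lambda$. ∎

*Proof of theorem 3.* We first count audits. Level $\ell$ is reached at most $X_{\ell-1}+1$ times. For $\ell\ge2$, this holds because it is reached only after a miss at level $\ell-1$ or in the last step. On the event of lemma 3, the number of audits is therefore at most
$$\Xi=\sum_{\ell=1}^L|F_\ell|+6k\tau\sum_{\ell=1}^L(X_{\ell-1}+1)e^{2\lambda2^\ell}.$$
By lemma 4,
$$\sum_\ell\mathbf E[X_{\ell-1}\mathbf 1_\Omega]\,e^{2\lambda2^\ell}\le4K\sum_\ell e^{-6\lambda2^{\ell-1}}\le8Ke^{-6\lambda}.$$
Also $\sum_\ell e^{2\lambda2^\ell}\le2K^{0.8}\le2Ke^{-6\lambda}$, and (A.5) gives $\sum_\ell\mathbf E|F_\ell|\le Ke^{-6\lambda}$. Since $e^\lambda\ge2ek/\delta$ and $\log^2K\le2k$, we obtain
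$$\mathbf E[\Xi\mathbf 1_\Omega]\le181\,kKe^{-6\lambda}\log K\le\frac{\delta K}{10\log K}.$$
By Markov's inequality, the abort rule is triggered with probability at most $2/K+\delta/10$. As $\bar n\le n\log K$, the algorithm never uses more than $(L+2)Kn$ trials. This is the claimed budget.

For correctness, we also exclude the following events.

- $\Omega$ holds and some $y_i$ exceeds $J$. By (A.5), this has probability at most $1/K$.
- $\Omega$ holds and level $L$ misses. By lemma 4 and the choice of $L$, this has probability at most $4/K$.
- In some step, the vector $z=y\mathbf 1_{Z^c}$ has entries at most $J$ and satisfies $\|z\|_c\ge25$, but no true pattern arrives. By lemma 2, true patterns arrive at rate at least one in such a step. The probability is thus at most $(K+1)e^{-\tau}\le1/K$.
- $\|\rho(\hat P,P)\|_{c^*}>\eta$. By (3), this has probability at most $\delta/10$.

The total failure probability is at most $8/K+\delta/5$. This is at most $\delta$, because $2/\delta\le e^\lambda<K^{1/1000}$.

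Outside these events, the last step contains no true arrival, so the returned design has $\|z\|_c<25$. On $\Omega$,
$$\rho(\tilde P_i,P_i)\le\eta(z_i+\tfrac54)\quad\text{and}\quad\rho(\tilde P_i,P_i)\le\rho(\hat P_i,P_i)+\eta/4.$$
Apply (2) with the first bound for $c$ and the second for $c^*$:
$$V_c(P)\ge V_c(\tilde P)-26.25\eta\ge V_{c^*}(\tilde P)-26.25\eta\ge V^*-27.5\eta\ge V^*-\varepsilon.\qquad∎$$

### A.5. Proof of theorem 4

The upper bound is theorem 1 with $d=O(p)$ and $\Gamma=O(1)$. For the lower bound, we hide the signal in a random direction, as in [18].

Let the idle law be $\gamma=\mathcal N(0,I_p)$, and let tasks $1,\dots,m-1$ be distinct point masses. Under the *null*, the other $K'=K-m+1\ge30$ tasks have law $\gamma$. Let $a$ be the median of $|g_1|$, and put $\varphi(t)=\operatorname{sign}(|t|-a)$ and $\theta=10\varepsilon$. For a unit vector $v$, the *alternative* $(i,v)$ gives task $i$ the law $Q_v$ with density $1+\theta\varphi(\langle v,x\rangle)$ relative to $\gamma$.

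The half-space $\{\langle v,x\rangle\ge a\}$ shows that $\rho(Q_v,\gamma)\ge\theta/4$. Every rate involving a point mass is at least $3/4$. Under the alternative, the set $S_i=\{1,\dots,m-1,i\}$ therefore has value above $\frac12+\varepsilon$. Every other set contains a task with law $\gamma$ and has value $\frac12$. A correct algorithm must return $S_i$ with probability at least $1-\delta$.

Suppose its budget is $N$, and let $T_i$ be its number of trials of task $i$. By averaging, some $i\ge m$ satisfies, under the null,
$$\mathbf P(\text{output}=S_i)\le3/K'\le0.1,\qquad\mathbf ET_i\le3N/K'.$$

We have $\mathrm{KL}(\gamma\|Q_v)=-\frac12\log(1-\theta^2)\le\theta^2$. The chain rule and data processing give
$$3N\theta^2/K'\ge0.9\log(1/\delta)-\log2\ge\tfrac12\log(1/\delta).$$
So $N=\Omega(K\log(1/\delta)/\varepsilon^2)$.

Next put $n=\lfloor30N/K'\rfloor$. The event $\{T_i\le n,\ \text{output}\ne S_i\}$ depends on task $i$ only through its first $n$ trials. Its probability is at least $0.8$ under the null and at most $0.1$ under every alternative $(i,v)$. With $v$ uniform on the sphere, the total variation distance between $\gamma^n$ and $\mathbf E_vQ_v^n$ is therefore at least $0.7$.

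The function $\varphi$ is even, with Gaussian mean zero and variance one. Its Hermite expansion gives
$$0\le\int\varphi(\langle v,x\rangle)\varphi(\langle v',x\rangle)\,d\gamma\le\langle v,v'\rangle^2.$$
For independent uniform $v$ and $v'$, the even moments of $\langle v,v'\rangle$ are at most those of $g_1/\sqrt p$. If $n\theta^2\le p/4$, it follows that
$$1+\chi^2(\mathbf E_vQ_v^n\,\|\,\gamma^n)\le\mathbf Ee^{n\theta^2\langle v,v'\rangle^2}\le\mathbf Ee^{g_1^2/4}=\sqrt2.$$
The total variation distance would then be below $1/3$, a contradiction. Hence $n>p/(4\theta^2)$, and $N=\Omega(Kp/\varepsilon^2)$. ∎
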